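\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal tensor methods for gradient norm minimization in convex-concave problems without a saddle point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimization of the gradient norm of a convex-concave function $g$ whose saddle points may be far away or may not exist. Suppose that the $p$-th derivative of $g$ is $L_p$-Lipschitz, $p\ge2$, and let $\nu$ be the least gradient norm in the ball of radius $R$ around the starting point. We show that the deterministic $p$-th order oracle complexity of finding $z$ with $\|\nabla g(z)\|^2\le\nu^2+\e^2$ is
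$\Theta\big((L_pR^p/\e)^{\frac{2}{3p-1}}+\log(1+\nu/\e)\big)$.
So a positive optimal value costs only an additive logarithm, and this logarithm cannot be avoided. A single method, which needs only $p$ and $L_p$, attains the bound for all $R$ and $\e$ at once. It applies to general monotone inclusions, including inconsistent ones. The output has to be allowed to leave the ball, and we determine by how much. A point within distance $KR$ with gradient norm at most $\alpha\nu+\e$ can be found with a dimension-free number of oracle calls if $K^{-2}+\alpha^{-2}\le1$. Otherwise, for small $\e$, the number of calls is exponential in the dimension.
\end{abstract}

\section{Introduction}

Let $g:\R^n\times\R^m\to\R$ be convex in $x$ and concave in $y$, and write $z=(x,y)$. Along with the saddle point problem (SPP) $\min_x\max_y g(x,y)$, Ostroukhov, Kamalov, Dvurechensky and Gasnikov \cite{OKDG} consider the problem
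\begin{equation}\label{eq:gnm}
    \min_z\ \|\nabla g(z)\|.
\end{equation}
Their analysis takes a saddle point to lie within distance $R$ of the starting point, so that the optimal value of \eqref{eq:gnm} is zero. We ask what remains when \eqref{eq:gnm} is treated as an optimization problem with an unknown, possibly positive, optimal value. Place the starting point at the origin and put
\[
    \nu(R):=\min_{\|u\|\le R}\|\nabla g(u)\|.
\]
Our goal is to do as well as the best point of this ball:
\begin{equation}\label{eq:goal}
    \text{find } z \text{ such that }\quad \|\nabla g(z)\|^2\le\nu(R)^2+\e^2 .
\end{equation}
This is a nonconvex least squares problem. It makes sense for every $g$ and every $R$, for instance when $g$ is the Lagrangian of a convex program with inconsistent linear equality constraints.

The case $\nu(R)=0$ is well understood. Let $L_p$ be the Lipschitz constant of $\nabla^pg$ and let $Q:=L_pR^p/\e$. Building on the high-order extragradient methods of \cite{MS,BL} and the regularization framework of \cite{DGOUI}, the paper \cite{OKDG} gave the complexity $\tilde O(Q^{2/(p+1)})$. The optimal exponent turned out to be $2/(3p-1)$. It was reached up to logarithmic factors in \cite{HZ,JY} and without them in \cite{XZ}. Matching lower bounds are proved in \cite{Chen} for a class of tensor algorithms, in \cite{HZ,JY} for general algorithms on monotone operators, and in \cite{Li} for general algorithms on SPP. All of these works assume that a solution exists and measure complexity by the distance to it or by the diameter of the domain.

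Problems without a solution have been studied for first-order methods. By a theorem of Pazy \cite{Pazy}, the normalized iterates of a nonexpansive map recover its minimal displacement vector. Park and Ryu \cite{PR} showed that, if this vector is attained, it can be approximated at the optimal rate $O(1/k)$. For convex functions that are unbounded below, gradient descent \cite{HS} and the accelerated gradient method \cite{Sak} find the gradient of least norm. We know of no such result for high-order methods.

The usual reduction is expensive here. Suppose that the global minimum in \eqref{eq:gnm} is $\nu(R)=\nu>0$. The saddle point of $g+\frac\mu2(\|x\|^2-\|y\|^2)$ with $\mu=\e/R$ does satisfy \eqref{eq:goal}, but it lies at a distance $D\ge R\nu/\e$. A first-order method pays only logarithmically for this distance. A Taylor model of higher order is accurate only locally, and restarting an optimal tensor method gives a bound of order $(L_pD^{p-1}/\mu)^{2/(3p-1)}$. For fixed $\nu$ this grows as $\e^{-2p/(3p-1)}$, which is $\e^{-4/5}$ for $p=2$.

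We obtain three results.

Firstly, we give a method that solves \eqref{eq:goal} in
\begin{equation}\label{eq:rate}
    O\left(1+\left(\frac{L_pR^p}{\e}\right)^{\frac2{3p-1}}+\log\left(1+\frac{\nu(R)}{\e}\right)\right)
\end{equation}
oracle calls. This divides the exponent of the reduction above by $p$, so that $\e^{-4/5}$ becomes $\e^{-2/5}$. The basic step is an anchored step \cite{Hal,YR} with the Taylor model built at an extrapolated point, as in \cite{XZ,JY}. The main new ingredient is a potential function that does not refer to any solution and decreases even when the iterates go to infinity. We combine it with a dyadic subdivision of the steps, whose total cost is charged to the decrease of the potential. (In convex minimization, the cost of the step size search was removed by other means in \cite{KG,CHJJS}.)

Secondly, we prove that both terms in \eqref{eq:rate} are necessary for deterministic methods. The polynomial term is needed even to tell a function with a saddle point in the ball from one whose gradient norm is at least $3\e$ everywhere. The logarithmic term has no counterpart in the case $\nu(R)=0$.

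Thirdly, we show that the point $z$ in \eqref{eq:goal} cannot be required to stay in the ball. If it must lie in the ball of radius $KR$, then the best approximation factor for $\nu(R)$ that can be reached with dimension-free complexity is exactly $K/\sqrt{K^2-1}$.

Section \ref{sec:prelim} contains the notation and assumptions. The method is analyzed in Section \ref{sec:upper}, the lower bounds are proved in Section \ref{sec:lower}, and the restriction on the radius is treated in Section \ref{sec:radius}. Section \ref{sec:disc} describes limitations and open questions.

\section{Preliminaries}\label{sec:prelim}

The norm of a vector is Euclidean, and the norm of a derivative is its operator norm as a multilinear map. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $p$. With $g$ we associate the operator
\[
    F(z):=\big(\nabla_xg(x,y),\,-\nabla_yg(x,y)\big)
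\]
on $\R^d$, $d=n+m$. Clearly $\|F(z)\|=\|\nabla g(z)\|$.

One oracle call at a point $z$ returns $g(z),\nabla g(z),\dots,\nabla^pg(z)$. All other computation is free. Our method uses only $F,\dots,\nabla^{p-1}F$, and it does not need $F$ to come from a function.

We state the method for the sum $A:=F+B$, where $B$ is a known maximal monotone operator. Problem \eqref{eq:goal} corresponds to $B=0$. Variational inequalities correspond to the case where $B$ is a normal cone.

We use the following standard facts \cite{BC}. The sum of a continuous monotone map on $\R^d$ and a maximal monotone operator is maximal monotone. A maximal monotone operator $C$ is surjective if $\operatorname{dist}(0,C(z))\to\infty$ as $\|z\|\to\infty$. The closure of the range of a maximal monotone operator is convex.

\subsection{Assumptions}

Throughout, $p\ge2$ is an integer.

\begin{assumption}\label{as:mon}
$F:\R^d\to\R^d$ is monotone: $\la F(z)-F(z'),z-z'\ra\ge0$ for all $z,z'$.
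\end{assumption}

\begin{assumption}\label{as:lip}
$\|\nabla^{p-1}F(z)-\nabla^{p-1}F(z')\|\le L_p\|z-z'\|$ for all $z,z'$, where $L_p>0$.
\end{assumption}

Both assumptions hold if $g$ is convex-concave and $\nabla^pg$ is $L_p$-Lipschitz. We call such a function $g$ \emph{admissible}. Nothing is assumed about derivatives of lower order or about zeros of $A$.

We use the regularized Taylor model with center $c$,
\[
    P_c(z):=\sum_{i=0}^{p-1}\frac1{i!}\nabla^iF(c)[z-c]^i+\frac{L_p}{(p-1)!}\|z-c\|^{p-1}(z-c),
\]
and the notation
\[
    H:=\frac{(p+1)L_p}{p!},\qquad M:=36H,\qquad
    \rho(s):=(Ms)^{-\frac1{p-1}},\qquad \gamma(s):=\frac{\rho(s)}s=M\rho(s)^p .
\]
Note that $\gamma(s)$ is proportional to $s^{-p/(p-1)}$ and that $1<p/(p-1)\le2$.

\section{Main results}

We begin with the upper bound (Theorem \ref{th:upper}). Then we show that it is tight (Theorems \ref{th:test} and \ref{th:lower}). Finally, we find the threshold for the radius of the output (Theorem \ref{th:radius}).

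\subsection{Anchored tensor method with dyadic subdivision}\label{sec:upper}

We need two elementary lemmas. The first is known \cite{Nes,JM}. The second extends the classical bound on the norm of the Yosida approximation.

\begin{lemma}\label{lem:model}
The map $P_c$ is monotone, and $\|F(z)-P_c(z)\|\le H\|z-c\|^p$.
\end{lemma}
\begin{proof}
Let $h=z-c$. The Taylor polynomial differs from $F(z)$ by at most $L_p\|h\|^p/p!$, which gives the inequality. Its Jacobian differs from $\nabla F(z)$ by at most $L_p\|h\|^{p-1}/(p-1)!$. The Jacobian of $\|h\|^{p-1}h$ is symmetric and at least $\|h\|^{p-1}I$. Hence the quadratic form of $\nabla P_c(z)$ is nonnegative.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $A$ be any monotone operator, $v\in A(z)$, $\bar v\in A(u)$ and $t>0$. Then
\[
    \|v\|^2\le\|\bar v\|^2+\Big\|v+\frac{z-u}t\Big\|^2 .
\]
\end{lemma}
\begin{proof}
Put $r=v+(z-u)/t$. Monotonicity gives $\la v-\bar v,r-v\ra\ge0$. Therefore
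\[
    \|v\|^2-\|\bar v\|^2=2\la v-\bar v,v\ra-\|v-\bar v\|^2\le2\la v-\bar v,r\ra-\|v-\bar v\|^2\le\|r\|^2 .\qedhere
\]
\end{proof}

The \emph{state} of our method is a triple $(t,z,v)$ with $t>0$ and $v\in A(z)$. To each state we attach
\begin{equation}\label{eq:V}
    q:=v+\frac zt,\qquad V:=\|v\|^2+3\|q\|^2 .
\end{equation}
By Lemma \ref{lem:comp}, it is enough to make $t$ large while keeping $q$ small. The point $z$ itself need not stay bounded.

Algorithm \ref{alg:adv} increases $t$ by a given amount $\eta$. It first tries a single step and, if that fails, treats the two halves of $\eta$ recursively. We call lines 1--4 a \emph{trial} of length $\eta$. A trial costs two oracle calls. Algorithm \ref{alg:main} is the complete method, and we call each pass of its loop a \emph{phase}. Every trial satisfies $\eta\le t/3$. The subproblems in both algorithms are solvable by Lemma \ref{lem:model} and the facts in Section \ref{sec:prelim}.

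\begin{algorithm}[ht]
\caption{Advance$(\eta)$, acting on the current state $(t,z,v)$}\label{alg:adv}
\begin{algorithmic}[1]
\STATE $c=(1-3\eta/t)\,z-4\eta v$.
\STATE Find $z_+$ and $b_+\in B(z_+)$ such that $z_+-c+4\eta\,(P_c(z_+)+b_+-v)=0$.
\STATE $v_+=F(z_+)+b_+$,\quad $\Delta=v_+-v$,\quad $e=F(z_+)-P_c(z_+)$.
\IF{$8\|e\|\le\|\Delta\|$}
    \STATE Accept: replace the state by $(t+\eta,z_+,v_+)$.
\ELSE
    \STATE Reject: run Advance$(\eta/2)$, and then run Advance$(\eta/2)$ again.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Anchored tensor method with dyadic subdivision}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input} $p\ge2$, $L_p>0$.
\STATE Find $z_0$ and $b_0\in B(z_0)$ such that $P_0(z_0)+b_0+M\|z_0\|^{p-1}z_0=0$. Set $v_0=F(z_0)+b_0$.
\STATE If $z_0=0$, stop (in this case $v_0=0$).
\STATE Set $t_0=1/(M\|z_0\|^{p-1})$ and $(t,z,v)=(t_0,z_0,v_0)$.
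\LOOP
    \STATE Run Advance$(t/3)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

In the notation \eqref{eq:V}, lines 1--3 of Algorithm \ref{alg:adv} say that
\begin{equation}\label{eq:step}
    c=z-\eta(v+3q),\qquad z_+-c=-4\eta(\Delta-e).
\end{equation}
The next lemma shows that $V$ never increases. It compares only two consecutive states.

\begin{lemma}\label{lem:descent}
Suppose that a trial of length $\eta=\tau t$ is accepted. Then
\begin{gather}
    (1+\tau)q_+=(1-3\tau)(q+\Delta)+4\tau e,\label{eq:q}\\
    V-V_+\ge\frac94\|\Delta\|^2+\frac92\big((1+\tau)^4-1\big)\|q_+\|^2 .\label{eq:descent}
\end{gather}
\end{lemma}
\begin{proof}
Let $\bar q=q+\Delta=v_++z/t$. By \eqref{eq:step}, $z_+-z=-\eta(v_++3\bar q-4e)$. Hence
\[
    (t+\eta)q_+=(t+\eta)v_++z_+=t\bar q-3\eta\bar q+4\eta e,
\]
which is \eqref{eq:q}. Monotonicity gives $\la\Delta,z_+-z\ra\ge0$, that is, $\la\Delta,v_++3\bar q\ra\le4\la\Delta,e\ra\le\frac12\|\Delta\|^2$. Thus
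\begin{equation}\label{eq:d1}
    V=\|v_+-\Delta\|^2+3\|\bar q-\Delta\|^2\ge\|v_+\|^2+3\|\bar q\|^2+3\|\Delta\|^2 .
\end{equation}
For $0<\tau\le1/3$ we have
\[
    (1-\tau)^4-(1-3\tau)^2-\tau^2=\tau(2-4\tau-4\tau^2+\tau^3)\ge0,
\]
so $(1-3\tau)^2+\tau^2\le(1+\tau)^{-4}$. Applying the Cauchy--Schwarz inequality to \eqref{eq:q}, we get
\[
    (1+\tau)^6\|q_+\|^2\le\|\bar q\|^2+16\|e\|^2\le\|\bar q\|^2+\tfrac14\|\Delta\|^2 .
\]
Together with \eqref{eq:d1} this gives $V-V_+\ge\frac94\|\Delta\|^2+3((1+\tau)^6-1)\|q_+\|^2$. It remains to use $s^{3/2}-1\ge\frac32(s-1)$ with $s=(1+\tau)^4$.
\end{proof}

Next we compare $V$ with an arbitrary point of the graph of $A$. Put $\gamma_0:=\gamma(t_0)$. The initialization gives
\begin{equation}\label{eq:init}
    \|z_0\|=\rho(t_0),\qquad \frac{\|z_0\|}{t_0}=\gamma_0,\qquad \|q_0\|=\|F(z_0)-P_0(z_0)\|\le\frac{\gamma_0}{36}.
\end{equation}

\begin{lemma}\label{lem:pot}
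Let $\bar v\in A(u)$, $\|u\|\le R$ and $\|\bar v\|\le\nu$. Then $\gamma_0\le\max\{M(2R)^p,3\nu\}$, and every state satisfies
\[
    V\le\nu^2+\frac{6R^2}{t^2}+\gamma(t)^2 .
\]
\end{lemma}
\begin{proof}
If $\|z_0\|\le2R$, then $\gamma_0\le M(2R)^p$. Otherwise $R/t_0\le\gamma_0/2$, and Lemma \ref{lem:comp} with \eqref{eq:init} gives
\[
    \gamma_0\le\|v_0\|+\|q_0\|\le\nu+2\|q_0\|+R/t_0\le\nu+\tfrac59\gamma_0 .
\]
This proves the first claim.

Let $E=V-\nu^2$, which may be negative. By Lemma \ref{lem:comp}, every state satisfies
\begin{equation}\label{eq:E}
    E\le\|q-u/t\|^2+3\|q\|^2\le\frac92\|q\|^2+\frac{3R^2}{t^2}.
\end{equation}
Consider an accepted trial and write $t_+=(1+\tau)t$. From \eqref{eq:descent}, and \eqref{eq:E} at the new state,
\[
    E\ge E_++\big((1+\tau)^4-1\big)\big(E_+-3R^2/t_+^2\big).
\]
Multiplying by $t^4$, we obtain
\[
    t_+^4E_+\le t^4E+3R^2\,\frac{t_+^4-t^4}{t_+^2}\le t^4E+6R^2(t_+^2-t^2).
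\]
So $t^4E-6R^2t^2$ never increases. By \eqref{eq:E} and \eqref{eq:init}, its initial value is at most $t_0^4\gamma_0^2$. This is at most $t^4\gamma(t)^2$, because $s^2\gamma(s)$ is nondecreasing.
\end{proof}

It remains to count the trials. The next lemma shows that a rejection is followed by a decrease of $V$, and that the guaranteed decrease is larger for shorter trials.

\begin{lemma}\label{lem:reject}
Suppose that a trial of length $\eta$ from the state $(t,z,v)$ is rejected. Then:
\begin{enumerate}
\item[(a)] $\gamma(\eta)\le6\sqrt V$;
\item[(b)] if the next two trials, of length $\eta/2$, are both accepted, then together they decrease $V$ by at least $\gamma(\eta)^2/36^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c,z_+,\Delta,e$ belong to the rejected trial. We claim that
\begin{equation}\label{eq:far}
    \xi:=\|z'-c\|+4\eta\|v'-v\|>\frac{\rho(\eta)}3\qquad\text{whenever }v'\in A(z').
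\end{equation}
Suppose that this fails for some $z',v'$. Since $M=36H$, we have $4\eta Hr^p\le r/9$ for $0\le r\le\rho(\eta)$. The operator $\mathrm{id}-c+4\eta(P_c+B-v)$ is $1$-strongly monotone, and its value at $z_+$ contains $0$. Its value at $z'$ contains the vector
\[
    z'-c+4\eta(v'-v)-4\eta\big(F(z')-P_c(z')\big),
\]
whose norm is at most $10\xi/9$. Hence $\|z_+-z'\|\le10\xi/9$ and $\|z_+-c\|\le3\xi\le\rho(\eta)$. By Lemma \ref{lem:model}, $4\eta\|e\|\le\|z_+-c\|/9$. By \eqref{eq:step}, this means $9\|e\|\le\|\Delta-e\|$. Then $8\|e\|\le\|\Delta\|$ and the trial is accepted, a contradiction.

For (a), take $(z',v')=(z,v)$ in \eqref{eq:far}. Then $\xi=\eta\|v+3q\|\le2\eta\sqrt V$.

For (b), mark the two accepted trials and the states they produce by the indices $1$ and $2$. Let $D=\sqrt{V-V_2}$ and $\tau=\eta/(2t)\le1/6$. By \eqref{eq:descent},
\[
    \|\Delta_i\|\le\frac{2D}3,\qquad\|e_i\|\le\frac D{12},\qquad\tau\|q_1\|\le D\sqrt{\frac\tau{18}}\le\frac D{10}.
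\]
Let $r=q_1-q-\Delta_1$. Identity \eqref{eq:q} reads $(1-3\tau)r=4\tau(e_1-q_1)$, so $\|r\|\le8(D/72+D/10)\le D$. Also $v_1+3q_1=v+3q+4\Delta_1+3r$. Using \eqref{eq:step} for all three trials, we get
\[
    z_2-c=-\frac\eta2\big(8\Delta_1+4\Delta_2-4e_1-4e_2+3r\big).
\]
Thus $\|z_2-c\|\le6\eta D$. Moreover $4\eta\|v_2-v\|\le6\eta D$. Now \eqref{eq:far} with $(z',v')=(z_2,v_2)$ gives $12\eta D>\rho(\eta)/3$, that is, $D>\gamma(\eta)/36$.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:mon} and \ref{as:lip} hold. Let $\bar v\in A(u)$, $\|u\|\le R$, $\|\bar v\|\le\nu$ and $\e>0$. After
\[
    O\left(1+\left(\frac{L_pR^p}\e\right)^{\frac2{3p-1}}+\log\left(1+\frac\nu\e\right)\right)
\]
oracle calls, the current state of Algorithm \ref{alg:main} and all later states satisfy $\|v\|^2\le\nu^2+\e^2$. In particular, for $B=0$ the algorithm solves \eqref{eq:goal} with complexity \eqref{eq:rate}, for all $R$ and $\e$ simultaneously.
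\end{theorem}
\begin{proof}
Replacing $R$ by $\max\{R,(\e/M)^{1/p}\}$ changes the claimed bound by at most a constant factor. So we assume that $\bar Q:=MR^p/\e\ge1$. Call a state \emph{good} if $V\le\nu^2+\e^2$. Since $V$ never increases and $\|v\|^2\le V$, it suffices to reach one good state.

Let $T=3R/\e$. Then $\rho(T)\le R$ and $\gamma(T)\le\e/3$. By Lemma \ref{lem:pot}, every state with $t\ge T$ is good. By Lemma \ref{lem:reject}(a), the lengths of rejected trials are bounded away from zero. So each phase is finite, and it multiplies $t$ by $4/3$. Hence a good state is reached. We may assume that the initial state is not good. Call the trial that produces the first good state \emph{final}. Below we count only the trials up to the final one.

\emph{Number of phases.} Put $\Lambda=2^p\bar Q+3\nu/\e\ge4$. By Lemma \ref{lem:pot}, $\gamma_0/\e\le\Lambda$. Since $1/t_0=M^{1/p}\gamma_0^{(p-1)/p}$,
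\[
    T/t_0=3\bar Q^{1/p}(\gamma_0/\e)^{(p-1)/p}\le3\Lambda .
\]
Every phase that we count starts at some $t<T$. So there are $J=O(\log\Lambda)$ such phases.

The trials of a phase that starts at $t$ form a binary tree. Its inner nodes are the rejected trials, and a node at depth $j$ has length $2^{-j}t/3$. A rejected trial is either an ancestor of the final trial, or its whole subtree is processed before the final trial. In the second case we call it \emph{completed}.

\emph{Ancestors of the final trial.} By \eqref{eq:init}, $\sqrt{V_0}\le2\gamma_0$. For a rejected trial at depth $j$, Lemma \ref{lem:reject}(a) gives
\[
    2^j\gamma(T)\le\gamma(2^{-j}t/3)\le12\gamma_0\le12(3\Lambda)^2\gamma(T).
\]
Hence the final trial has $O(\log\Lambda)$ ancestors.

\emph{Completed trials.} Fix a phase that starts at $t$. Call a completed trial \emph{minimal} if both of its children are accepted. Every completed trial has a minimal one in its subtree. Let $j_1,j_2,\dots$ be the depths of the minimal trials. Their pairs of children are disjoint, and $V>\nu^2$ before the final trial. So Lemma \ref{lem:reject}(b), and Lemma \ref{lem:pot} at the start of the phase, give
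\begin{equation}\label{eq:budget}
    \sum_i\gamma(2^{-j_i}t)^2\le36^2\left(\frac{6R^2}{t^2}+\gamma(t)^2\right)=36^2\gamma(t)^2\left(1+6X^{\frac2{p-1}}\right),\qquad X:=MR^{p-1}t .
\end{equation}
Let $k\ge0$ be an integer. There are fewer than $2^k$ nodes of depth less than $k$. If $j\ge k$, the path from the root to a node of depth $j$ contains
\[
    j-k+1\le4^{j-k}\le\gamma(2^{-j}t)^2/\gamma(2^{-k}t)^2
\]
nodes of depth at least $k$. Summing over the minimal trials and using \eqref{eq:budget}, we see that the phase has at most
\[
    2^k+36^2\,2^{-\frac{2kp}{p-1}}\left(1+6X^{\frac2{p-1}}\right)
\]
completed trials. Choose the least $k\ge0$ with $2^k\ge X^{2/(3p-1)}$. Then $X^{2/(p-1)}\le2^{k(3p-1)/(p-1)}$, and the bound becomes $O(2^k)=O(1+X^{2/(3p-1)})$.

The values of $X$ in successive phases form a geometric progression with ratio $4/3$ that stays below $MR^{p-1}T=3\bar Q$. Hence the total number of rejected trials is $O(\bar Q^{2/(3p-1)}+\log\Lambda)$. The number of all trials is at most $J$ plus twice this number. Finally, $\log\Lambda=O(\bar Q^{2/(3p-1)}+\log(1+\nu/\e))$.
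\end{proof}

\begin{remark}\label{rem:dist}
Let $\e\le MR^p$. Stop the method when the budget of Theorem \ref{th:upper} is spent or when $t\ge T$, whichever happens first. The last state is good. Either it has $t\le4T/3$, or it is the initial state and $\|z_0\|\le\rho(T)\le R$. Since $\|z\|=t\|q-v\|\le t\sqrt{4V/3}$, in both cases
\[
    \|z\|\le5R\sqrt{1+\nu^2/\e^2}.
\]
\end{remark}

When \eqref{eq:gnm} has a global minimizer in the ball, the method also finds the gradient of least norm. This is the analogue of the minimal displacement vector in \cite{Pazy,PR}.

\begin{corollary}\label{cor}
Let $g$ be admissible, and let $\|\nabla g\|$ attain its global minimum $\nu$ at a point $z^*$ with $\|z^*\|\le R$. Then Algorithm \ref{alg:main} with $B=0$ achieves $\|\nabla g(z)-\nabla g(z^*)\|\le\e$ with complexity \eqref{eq:rate}. It achieves $\|\nabla g(z)\|\le\nu+\e_\nabla$ with complexity
\[
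    O\left(1+\left(\frac{L_p^2R^{2p}}{\e_\nabla(\nu+\e_\nabla)}\right)^{\frac1{3p-1}}+\log\left(1+\frac\nu{\e_\nabla}\right)\right).
\]
\end{corollary}
\begin{proof}
The vector $F(z^*)$ is the projection of $0$ onto the closure of the range of $F$, which is convex. Hence $\|F(z)-F(z^*)\|^2\le\|F(z)\|^2-\nu^2$ for every $z$. This gives the first claim. For the second, apply Theorem \ref{th:upper} with $\e^2=\e_\nabla(2\nu+\e_\nabla)$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

In this subsection a method may know $p,L_p,R,\nu$ and $\e$, and may query any point. The dimension is allowed to depend on these parameters. We often use the rescaling
\begin{equation}\label{eq:scale}
    G\ \mapsto\ \delta\sigma\,G(\cdot/\sigma),\qquad\delta,\sigma>0 .
\end{equation}
It multiplies distances by $\sigma$, gradients by $\delta$, and the Lipschitz constant of the $p$-th derivative by $\delta\sigma^{-p}$.

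The exponent $2/(3p-1)$ is due to \cite{Chen}, and chains of nearly bilinear links that vanish near the origin are used in \cite{Li}. We close such a chain into a cycle. Then the existence of a saddle point depends on a single link, which is the last one to be discovered.

Fix an odd $C^\infty$ function $\psi$ that is concave on $[0,\infty)$, with $\psi(s)=s$ for $|s|\le1/2$ and $\psi(s)=1$ for $s\ge2$. Let $\phi(s)=|s|-|\psi(s)|$. This function is smooth, with $\phi'(s)=(1-\psi'(s))\operatorname{sgn}s$ and $\phi''=|\psi''|$. Define the link
\[
    h(s,r):=sr-\psi(s)\psi(r)+\phi(s)-\phi(r).
\]
Since $|\psi|\le1$, the function $h$ is convex in $s$ and concave in $r$. It vanishes near the origin, and its derivatives of order $p+1$ are bounded. Since $0\le\psi'\le1$,
\begin{equation}\label{eq:link}
    |\partial_sh-r|\le1,\qquad|\partial_rh-s|\le1 .
\end{equation}
For $|s|\ge2$ and $r\ge2$ we have $\partial_sh=r+\operatorname{sgn}s$ and $\partial_rh=s-1$.

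For even $k\ge4$ and $x,y\in\R^k$, with indices taken modulo $k$, put
\[
    G_1(x,y):=\sum_{i=1}^kh(x_{i-1},y_i)-\la x,y\ra+4ky_1,\qquad G_0:=G_1-h(x_{k/2},y_{k/2+1}).
\]

\begin{lemma}\label{lem:cycle}
We have $\min\|\nabla G_0\|=0$ and $\min\|\nabla G_1\|=3\sqrt k$. Both minima are attained in the ball of radius $8k^{3/2}$.
\end{lemma}
\begin{proof}
We find both minimizers in the cube $[-5k,5k]^{2k}$, which lies in this ball.

By \eqref{eq:link}, $\sum_i\partial_{y_i}G_1\ge\sum_i(x_{i-1}-1-x_i)+4k=3k$. So $\|\nabla G_1\|\ge3\sqrt k$ everywhere. For $1\le i\le k$ take $x_i=2(k+1-2i)$ and $y_i=2+|k/2+1-i|$. Then $|x_i|\ge2$ and $y_i\ge2$, so
\[
    \partial_{x_i}G_1=y_{i+1}+\operatorname{sgn}x_i-y_i=0,\qquad
    \partial_{y_i}G_1=x_{i-1}-1-x_i+4k\,\mathbf 1_{i=1}=3 .
\]

Now write $\nabla G_0(z)=Cz+\vartheta(z)$, where $Cz$ is the gradient of $\sum_{i\ne k/2+1}x_{i-1}y_i-\la x,y\ra$. By \eqref{eq:link}, each of the two blocks of $\vartheta(z)$ has $\ell_1$-norm at most $5k$. Going around the cycle from the deleted link, we see that each coordinate of $z$ is minus a sum of distinct coordinates of one block of $Cz$. So $C$ is invertible, and $z\mapsto-C^{-1}\vartheta(z)$ maps the cube continuously into itself. By Brouwer's theorem it has a fixed point, which is a zero of $\nabla G_0$.
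\end{proof}

\begin{theorem}\label{th:test}
There are constants $c_p,Q_p>0$ with the following property. Let $\nu\ge0$ and $Q=L_pR^p/\e\ge Q_p$. For every deterministic method that makes at most $c_pQ^{2/(3p-1)}$ oracle calls, there are admissible functions $g_0,g_1$ that give the same replies to all its queries and satisfy
\[
    \min_z\|\nabla g_0(z)\|^2=\nu^2,\qquad\min_z\|\nabla g_1(z)\|^2=\nu^2+9\e^2 .
\]
Both minima are attained in the ball of radius $R$.
\end{theorem}
\begin{proof}
Let $a_1,\dots,a_k$ be orthonormal vectors in $\R^{2k}$, and let $x,y\in\R^{2k}$. In the links and in the linear term of $G_0$ and $G_1$, replace $x_i$ by $\la a_i,x\ra$ and $y_i$ by $\la a_i,y\ra$. Keep the term $-\la x,y\ra$ as it is. On the orthogonal complement of the $a_i$ this adds a bilinear form, so Lemma \ref{lem:cycle} remains true. The links act on mutually orthogonal planes. Hence the derivatives of order $p+1$ are bounded by a constant $C_p$ that does not depend on $k$.

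We choose the $a_i$ during the run. Call the cyclic distance from $i$ to $1$ the \emph{level} of $a_i$, and fix $a_1$ in advance. Suppose that there are at most $k/2-1$ queries. When the $j$-th query arrives, choose the two vectors of level $j$. Make them orthogonal to each other, to the vectors already chosen, and to both blocks of all queries so far. At the end, choose the remaining vectors in the same way. The dimension $2k$ leaves room for this.

Every vector of level at least $j$ is orthogonal to both blocks of the $j$-th query. So a link between two such vectors vanishes near this query. All other links involve only vectors of level at most $j$. Thus the reply to the $j$-th query is determined when it has to be given. The link that distinguishes $G_0$ from $G_1$ joins the levels $k/2-1$ and $k/2$, so it affects no reply.

Apply \eqref{eq:scale} with $\sigma=R/(8k^{3/2})$ and $\delta=\e/\sqrt k$. Then add the term $\nu x'$, where $x'$ is one more primal variable. The resulting functions $g_0,g_1$ have the required minima. The Lipschitz constant of their $p$-th derivatives is at most $8^pC_p\,\e k^{(3p-1)/2}R^{-p}$. Take the largest even $k$ for which this does not exceed $L_p$. For large $Q$ we have $k/2-1=\Omega(Q^{2/(3p-1)})$.
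\end{proof}

For the remaining lower bounds we hide a point with a small gradient inside the unit ball. Let $\mathbf e$ be the first coordinate vector of $\R^n$, and let $w\perp\mathbf e$ be a unit vector. Let $\kappa>1$ and $0<\theta<1$. Fix a convex $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,\theta]$ and $\chi'=1$ on $[1,\infty)$. Given a concave $C^\infty$ function $S$ that equals $x_1$ on the unit ball, define
\begin{equation}\label{eq:fw}
    f_w(x):=-\kappa S(x)+\chi\left(\frac{S(x)}\kappa+\sqrt{1-\kappa^{-2}}\,\la w,x\ra\right).
\end{equation}
At a point where the argument of $\chi$ is at most $\theta$, the second term vanishes with all its derivatives. The oracle then reveals nothing about $w$. We regard a convex function of $x$ as a convex-concave function that does not depend on $y$.

\begin{lemma}\label{lem:ramp}
The function $f_w$ is convex, and $\min_{\|x\|\le1}\|\nabla f_w(x)\|^2=\kappa^2-1$.
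\end{lemma}
\begin{proof}
The right-hand side of \eqref{eq:fw} is jointly convex in the pair $(S,x)$. It decreases in $S$, because $-\kappa+\chi'/\kappa<0$. So substituting a concave function for $S$ gives a convex function.

Let $u=\mathbf e/\kappa+\sqrt{1-\kappa^{-2}}\,w$, which is a unit vector. In the unit ball, $\nabla f_w(x)=-\kappa\mathbf e+\chi'(\la u,x\ra)u$. Its squared norm is $\kappa^2-1+(1-\chi'(\la u,x\ra))^2$, and the last term vanishes at $x=u$.
\end{proof}

A method that cannot see $w$ has to look for a small gradient along $\mathbf e$. We make this search slow by a smooth version of the bisection adversary of \cite{NY}.

\begin{theorem}\label{th:lower}
Let $\nu\ge0$, and let $Q=L_pR^p/\e$ exceed a sufficiently large constant that depends only on $p$. Suppose that a deterministic method solves \eqref{eq:goal} for every admissible $g$ with $\nu(R)=\nu$. Then on one such function it makes
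\[
    \Omega\left(\left(\frac{L_pR^p}\e\right)^{\frac2{3p-1}}+\log\left(1+\frac\nu\e\right)\right)
\]
oracle calls.
\end{theorem}
\begin{proof}
At the cost of one call, we assume that the method queries its output. It suffices to prove the two terms separately. On the function $g_0$ of Theorem \ref{th:test}, a correct output produces a reply that is impossible for $g_1$. This gives the first term.

For the second term put $\kappa=\sqrt{1+\nu^2/(4\e^2)}$. If $\kappa<64$, the logarithm is bounded and is absorbed by the first term. So let $\kappa\ge64$ and
\[
    N=\Big\lfloor\frac{p-1}p\log_8\kappa\Big\rfloor=\Omega\big(\log(1+\nu/\e)\big).
\]
We construct a convex function $f$ on $\R^{N+2}$ with three properties: $\|\nabla^{p+1}f\|=O(1)$; the minimum of $\|\nabla f\|^2$ on the unit ball is $\kappa^2-1$; and $\|\nabla f\|\ge\kappa$ at the first $N$ queries. This is enough. Indeed, after the rescaling \eqref{eq:scale} with $\sigma=R$ and $\delta=2\e$, the function is admissible for large $Q$ and has $\nu(R)=\nu$. Its squared gradient norm at these queries is at least $\nu^2+4\e^2$.

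Fix a concave $C^\infty$ function $\omega$ that equals $s$ for $s\le1/4$ and is constant for $s\ge1/2$. Then $0\le\omega'\le1$ and $\omega\le1/2$. In \eqref{eq:fw} take $\theta=1/2$ and $S(x)=\kappa\,\omega(x_1/\kappa)$, and set
\[
    f(x)=f_w(x)+\kappa^2W(x_1/\kappa),\qquad W(s)=\int\max\{s-r,0\}\,\beta(r)\,dr .
\]
Here $\beta\ge0$ is a smooth function supported in $[1/8,1/4]$, to be chosen below. The function $f$ is convex and equals $f_w$ on the unit ball, so Lemma \ref{lem:ramp} gives the second property. At the end of the run we choose $w$ orthogonal to $\mathbf e$ and to all $N$ queries. At a query $x$, the oracle therefore replies as for the function $\kappa^2(W-\omega)(x_1/\kappa)$. In particular,
\begin{equation}\label{eq:axis}
    \nabla f(x)=\kappa\big(W'(s)-\omega'(s)\big)\mathbf e,\qquad s=x_1/\kappa .
\end{equation}

We build $\beta$ from bumps. Fix a smooth even probability density $\beta_0$ supported in $[-1/2,1/2]$. The bump of mass $\mu$, width $l$ and center $c$ is $\mu l^{-1}\beta_0((\cdot-c)/l)$. Put $l_j=8^{-j-1}$ and $\mu_j=2\cdot8^{p(N-j)}$. We define nested open intervals $I_j$ of length $l_j$ with midpoints $c_j$, starting from $I_0=(1/8,1/4)$.

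Let the $j$-th query have first coordinate $\kappa s_j$. Take for $I_j$ the first or the second eighth of $I_{j-1}$, so that $s_j\notin I_j$. Add to $\beta$ the bump of mass $\mu_{j-1}-\mu_j$, width $l_j$ and center
\[
    \bar c_j=c_{j-1}+\frac{c_{j-1}-c_j}{8^p-1}.
\]
Since $0<\bar c_j-c_{j-1}\le l_{j-1}/126$, this bump lies in $I_{j-1}$ and to the right of $I_j$. Its center is chosen so that
\[
    (\mu_{j-1}-\mu_j)\bar c_j+\mu_jc_j=\mu_{j-1}c_{j-1}.
\]
After the $N$-th query, add a last bump of mass $\mu_N=2$, width $l_N$ and center $c_N$.

Whatever the later queries are, the bumps added after round $j$ lie in the closure of $I_j$, and they have total mass $\mu_j$ and barycenter $c_j$. They contribute $0$ to $W(s)$ on the left of $I_j$ and $\mu_j(s-c_j)$ on the right. So $W$ and all its derivatives at $s_j$ are determined in round $j$, and the replies are consistent.

No $s_j$ lies in $I_N$. On the left of $I_N$ we have $W'=0$ and $\omega'=1$. On the right we have $W'\ge2$ and $\omega'\le1$. So \eqref{eq:axis} gives the third property.

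Finally, the bumps do not overlap, and each has mass at most $2\cdot8^{p(N+2)}$ times the $p$-th power of its width. Hence $|W^{(p+1)}|=O(8^{pN})=O(\kappa^{p-1})$, and the derivative of order $p+1$ of $\kappa^2W(x_1/\kappa)$ is $O(1)$. By the chain rule, the same holds for both terms of $f_w$. This is the first property.
\end{proof}

\subsection{Solutions of bounded norm}\label{sec:radius}

The output of Algorithm \ref{alg:main} may lie far outside the ball with which it competes. To see what can be done closer to the origin, fix $K\ge1$ and $\alpha\ge1$ and consider the problem
\begin{equation}\label{eq:bi}
    \text{find } z\text{ such that }\quad\|z\|\le KR,\qquad\|\nabla g(z)\|\le\alpha\,\nu(R)+\e .
\end{equation}
The negative part of the next theorem uses the standard device of hiding a random direction. We need the following bound on spherical caps \cite[Lemma 2.2]{Ball}. If $w$ is uniform on the unit sphere of $\R^k$ and $0<s<1$, then $\Pr(\la w,x\ra>s\|x\|)\le\exp(-ks^2/2)$ for every fixed $x$.

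\begin{theorem}\label{th:radius}
(a) If $K^{-2}+\alpha^{-2}\le1$, then Algorithm \ref{alg:main} with a suitable $B$ solves \eqref{eq:bi} for every admissible $g$ in
\[
    O\left(1+\left(\frac{\alpha L_p(KR)^p}\e\right)^{\frac2{3p-1}}\right)
\]
oracle calls.

(b) If $K^{-2}+\alpha^{-2}>1$, then there is a constant $c=c(p,K,\alpha)>0$ with the following property. Let $\e\le cL_pR^p$ and $n\ge2$. Suppose that a randomized method makes at most $N$ calls and solves \eqref{eq:bi} with probability at least $1/2$ for every admissible $g$ with $x\in\R^n$. Then $N+1\ge\frac12\exp(c(n-1))$. This remains true if $g$ is known not to depend on $y$.
\end{theorem}
\begin{proof}
(a) Let $B$ be the normal cone of the ball of radius $KR$. Then $A$ has a bounded domain, so it has a zero in this ball. Apply Theorem \ref{th:upper} with $\nu=0$ and accuracy $\e'=\e/(1+\alpha)$. We obtain a point $z$ with $\|z\|\le KR$ and a vector $v=F(z)+\lambda z$ with $\|v\|\le\e'$. Here $\lambda\ge0$, and $\lambda=0$ unless $\|z\|=KR$.

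If $\lambda=0$, we are done. Otherwise apply Lemma \ref{lem:comp} to the monotone operator $F(\cdot)-v$, whose value at $z$ is $-\lambda z$. Take $t=1/\lambda$, and let $u$ attain $\nu(R)$. This gives
\[
    (\lambda KR)^2\le(\nu(R)+\e')^2+(\lambda R)^2 .
\]
Since $1-K^{-2}\ge\alpha^{-2}$, we get $\lambda KR\le\alpha(\nu(R)+\e')$. Therefore $\|F(z)\|\le\lambda KR+\e'\le\alpha\nu(R)+\e$.

(b) Choose $\kappa>K$ such that $\kappa^{-2}+\alpha^{-2}>1$, which means
\begin{equation}\label{eq:margin}
    \kappa>\alpha\sqrt{\kappa^2-1}.
\end{equation}
Choose $K_1\in(K,\kappa)$ and $\zeta\in(0,1)$ such that $\theta:=(1+\zeta)K_1/\kappa<1$. Fix a convex $C^\infty$ function $\varphi$ with $\varphi=0$ on $(-\infty,K]$ and $\varphi'=2$ on $[K_1,\infty)$. In \eqref{eq:fw} take $S(x)=x_1-\varphi(\|x\|)$. The derivatives of $S$ and $\chi$ of orders $1,\dots,p+1$ are bounded independently of $n$. Hence the derivatives of order $p+1$ of $f_w$ and of $-\kappa S$ are bounded by a constant $C=C(p,K,\alpha)$.

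If $\la w,x\ra\le\zeta\|x\|/\kappa$, then the argument of $\chi$ in \eqref{eq:fw} is at most
\[
    \frac{(1+\zeta)\|x\|-2\max\{\|x\|-K_1,0\}}\kappa\le\theta .
\]
Run the method on the function $-\kappa S$. Independently, draw $w$ uniformly from the unit sphere of $\mathbf e^\perp$. With probability at least
\[
    1-(N+1)\exp\left(-\frac{(n-1)\zeta^2}{2\kappa^2}\right),
\]
all queries and the output satisfy $\la w,x\ra\le\zeta\|x\|/\kappa$. On this event the run on $f_w$ is identical to the run on $-\kappa S$. Its output either has norm greater than $K$, or satisfies $\nabla f_w(x)=-\kappa\mathbf e$. By Lemma \ref{lem:ramp}, it violates \eqref{eq:bi} with $R=1$ whenever $\e<\kappa-\alpha\sqrt{\kappa^2-1}$. This bound is positive by \eqref{eq:margin}.

The method succeeds with probability at least $1/2$ for each $w$. So the event above has probability at most $1/2$, which gives the bound on $N$. For general $R$ and $L_p$, apply \eqref{eq:scale} with $\sigma=R$ and $\delta=L_pR^p/C$.
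\end{proof}

For $K=1$, part (b) applies to every $\alpha$. Thus, inside the ball itself, no constant factor approximation has dimension-free complexity, even for convex functions.

The proof also shows that the radius in Remark \ref{rem:dist} is optimal up to the factor $5$. Fix the ratio $\nu(R)/\e>0$. Then \eqref{eq:goal} asks for the factor $\alpha=\sqrt{1+\e^2/\nu(R)^2}$. The construction in part (b) applies, for large $Q$, to every $K<\sqrt{1+\nu(R)^2/\e^2}$.

\section{Discussion}\label{sec:disc}

Theorems \ref{th:upper} and \ref{th:lower} determine the deterministic oracle complexity of \eqref{eq:goal} up to a factor that depends only on $p$. This holds for every value of $\nu(R)$ and every sufficiently large $L_pR^p/\e$. For $\nu(R)=0$ we recover the known rate of \cite{XZ}. For $\nu(R)>0$ a method may have to travel a distance of order $R\nu(R)/\e$, and it pays only an additive logarithm for doing so.

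Like the works we compare with, we count oracle calls and assume that the model subproblems are solved exactly. Each trial requires one strongly monotone subproblem. For $p=2$ and $B=0$ it is the regularized Newton system
\[
    \Big(\nabla F(c)+\big(\tfrac1{4\eta}+L_2\|h\|\big)I\Big)h=v-F(c),\qquad h=z_+-c .
\]
We also use monotonicity and smoothness on the whole space, because the method has to leave the ball.

Three questions remain open. Firstly, Theorems \ref{th:test} and \ref{th:lower} are proved only for deterministic methods. Secondly, in the instance behind the logarithmic lower bound, the minimum over the ball is not the global minimum. Under the stronger hypothesis of Corollary \ref{cor} the polynomial term is still optimal by Theorem \ref{th:test}, but the additive term may be smaller. Thirdly, for convex minimization one would expect \eqref{eq:rate} to hold with the exponent $2/(3p+1)$. The logarithmic term and the threshold $K^{-2}+\alpha^{-2}=1$ cannot improve in that case, since both are proved with convex functions.

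\end{document}
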